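# The optimal number of inaccurate steps in cutting plane methods for increasing sequences of convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider methods that make one step for each member of an unknown nondecreasing sequence of convex functions, as cutting plane methods with growing exterior penalties do. The functions are assumed to be 1-Lipschitz and nonnegative on the unit ball of $R^n$, $n\ge2$, with minima on the ball at most 1. A step is $\varepsilon$-inaccurate if its point misses the minimum of the current function by more than $\varepsilon$. We prove that, for small $\varepsilon$, every deterministic or randomized method whose residuals tend to zero on all such sequences makes at least $(c/\varepsilon)^{(n+1)/2}$ inaccurate steps in expectation on one of them. Kelley's method makes at most $(C/\varepsilon)^{(n+1)/2}$, where $c$ and $C$ are absolute constants. For every fixed $n\ge6$, the same order is attained by a method that discards each plane immediately after using it. If the residuals only have to fall to a level $\eta\le\varepsilon$, the optimal number of inaccurate steps has order $\min\{\eta^{-1},\varepsilon^{-(n+1)/2}\}$ for fixed $n\ge3$, and order $\eta^{-1}\min\{n,\varepsilon^{-2}\}$ for $n\ge2\log_2(\varepsilon/\eta)$.

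## 1. Introduction

Many computational schemes replace a convex problem by a nondecreasing sequence of convex auxiliary functions. Exterior penalties and successive refinements of a semi-infinite problem are examples. Cutting plane methods that approximate the epigraph [1, 2] suit such schemes, because a plane built for one function remains valid for all later ones.

Zabotin and Kazaeva [3, 4] used this property to make only one cut for each penalized function. In [3] all planes are kept, and every limit point of the iterates is optimal. In [4] the planes are periodically discarded all at once, and convergence is proved for a subsequence by a compactness argument that gives no rate. Two questions arise. How well can any method with one step per function perform? Do the planes have to be kept to achieve this performance?

Experience with a single function suggests that methods of Kelley's type are far from the best. They can need exponentially many steps in $n$ [5, Section 3.3.2], whereas the level method [6] needs $O(\varepsilon^{-2})$ steps. The method of [7] even makes all its iterates accurate after $O(\varepsilon^{-2})$ steps, for all $\varepsilon$ at once.

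We show that increasing sequences of uniformly Lipschitz functions with bounded minima behave differently. For $n\ge2$, every convergent method makes at least $(c/\varepsilon)^{(n+1)/2}$ inaccurate steps in the worst case, even if it is randomized and knows all previous functions completely. Kelley's method attains this exponent, so no stabilization can improve it (Theorem 4). For fixed $n\ge6$, the optimal order can nevertheless be reached without storing any planes (Theorem 3).

The exponential cost is avoided by giving up exact convergence. Theorem 5 determines how much is gained, in fixed dimension $n\ge3$ and in large dimension. Theorem 6 gives the optimal sum of the residuals in the same two cases.

The closest earlier work known to us is the following. Iterations with a changing penalty are analysed asymptotically in [8]. In online optimization, the sum of residuals is bounded in terms of the path length of the minimizers [9] or the total variation of the functions [10]. Monotonicity bounds neither quantity. Chasing nested convex bodies [11] also involves a monotone sequence, but has no objective to be minimized over the bodies. We know of no previous minimax bounds for the problem studied here.

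Several tools are borrowed. Lemma 1 adapts the parallel-body idea used in the approximation of convex sets [12]. Method B combines the centre of gravity method with the Boltzmann measures of [13]. Method C uses Polyak's step [14] and a level update similar to that of [15]. The choice of signs in Lemma 3 is the standard device of [16].

## 2. Problem statement

Let $n\ge2$, $p=(n+1)/2$, and let $G$ be the closed Euclidean unit ball of $R^n$. A sequence $F_1\le F_2\le\dots$ of convex 1-Lipschitz functions on $R^n$ is called *admissible* if, for all $i$,
$$F_i\ge0\ \text{ on } G,\qquad m_i:=\min_G F_i\le1 .$$
In particular, $F_i\le3$ on $G$.

At step $i$ a method chooses $y_i\in G$ before it has any information about $F_i$. It then receives $F_i(y_i)$ and a subgradient $g_i\in\partial F_i(y_i)$. The method may be randomized, and the sequence does not depend on its random choices. In all lower bounds the method may also know $F_1,\dots,F_{i-1}$ completely when it chooses $y_i$.

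The *residual* of step $i$ is $r_i=F_i(y_i)-m_i$. For a method $\mathcal M$, put
$$N_{\mathcal M}(\varepsilon)=\sup\ \mathsf E\,\#\{i:\ r_i>\varepsilon\},$$
where the supremum is over admissible sequences and choices of subgradients.

A method is *$\eta$-consistent* if, on every eventually constant admissible sequence, $\mathsf P(r_i>\eta)\le0.1$ for infinitely many $i$. This holds, for example, if $N_{\mathcal M}(\eta)<\infty$. A method is *consistent* if it is $\eta$-consistent for every $\eta>0$. Any method whose residuals always tend to zero in probability is consistent. We write $N(\varepsilon,\eta)$ for the infimum of $N_{\mathcal M}(\varepsilon)$ over all $\eta$-consistent methods.

Put $\varepsilon_0=2^{-16}$. The letters $c,C$ denote positive absolute constants, and $c_n,C_n$ denote positive constants depending only on $n$. Their values may change from line to line.

## 3. The cutting plane methods

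Define
$$\ell_i(x)=F_i(y_i)+\langle g_i,x-y_i\rangle,\qquad \psi_i=\max\{0,\ell_1,\dots,\ell_{i-1}\},\qquad \gamma_i=\min_G\psi_i .$$
Monotonicity gives $\psi_i\le F_i$ on $G$, and hence $\gamma_i\le m_i$.

**Method A** (Kelley's method). Take as $y_i$ any minimizer of $\psi_i$ on $G$.

**Method B.** Fix $\eta\in(0,1]$ and put $\beta=20n/\eta$. Take as $y_i$ the mean of the probability measure on $G$ with density proportional to $\exp(-\beta\psi_i(x)-n\|x\|^2)$.

**Method C.** Put $\theta=2^{-p-4}$, $y_1=0$, $\Gamma=S_1=S_2=0$ and $i=1$.

1. Obtain $F_i(y_i)$ and $g_i$. Put $h_i=F_i(y_i)-\Gamma$ and $t_i=\theta h_i$.
2. Let $y_{i+1}$ be the projection of $y_i-t_ig_i$ onto $G$.
3. Add $t_i$ to $S_1$ and $t_ih_i$ to $S_2$.
4. If $S_2\ge8$, increase $\Gamma$ by $S_2/(2S_1)$ and then put $S_1=S_2=0$.
5. Increase $i$ by one and return to item 1.

Methods A and B accumulate planes. Method C retains only the current point and three numbers, so its approximation is completely updated at every step. Methods A and C have no accuracy parameter. We count steps only, and do not estimate the cost of the auxiliary computations.

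For Method C, let $\Gamma_i$ be the value of $\Gamma$ used in item 1 at step $i$. The resets in item 4 divide the steps into consecutive *cycles*, on each of which $\Gamma_i$ is constant.

## 4. Convergence of the methods

We first bound the number of times that an increasing sequence of functions can rise sharply at a nearly optimal point.

**Lemma 1.** *Let $\kappa,\sigma\in(0,1]$ and $\varepsilon>0$. Let $\Psi_1\le\dots\le\Psi_{q+1}$ be nonnegative continuous functions on $G$ with $\min_G\Psi_{q+1}\le1$. Suppose that for each $j\le q$ there are a point $z_j\in G$, a number $\lambda_j$ and a vector $b_j$ with $\|b_j\|\le\sigma$ such that*
$$\Psi_j(z_j)\le\lambda_j\le\min_G\Psi_j+\varepsilon,\qquad \Psi_{j+1}(x)\ge\lambda_j+\kappa\varepsilon+\langle b_j,x-z_j\rangle\quad\forall x\in G. \tag{1}$$
*Then*
$$q\le \frac{C}{\kappa^2\varepsilon}\Big(1+\frac{36\sigma}{\kappa\varepsilon}\Big)^{(n-1)/2}.$$

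**Proof.** If $\|b_j\|\le\kappa\varepsilon/4$, then (1) gives $\min\Psi_{j+1}\ge\min\Psi_j+\kappa\varepsilon/2$. There are at most $2/(\kappa\varepsilon)$ such indices.

Divide the other indices into classes $s/2<\|b_j\|\le s$, where $s\in\{\sigma,\sigma/2,\dots\}$ and $s>\kappa\varepsilon/4$. Fix $s$ and define, for all $j$,
$$E_j(x)=\min_{z\in G}\Big\{\Psi_j(z)+\frac s2\|x-z\|^2\Big\}.$$
These functions are nondecreasing in $j$, and $0\le E_j\le9$ on the ball $3G$.

Let $j$ belong to the chosen class, and let $\alpha\in[1-\kappa/4,1]$. Combine the second inequality in (1), with weight $\alpha$, and the inequality $\Psi_{j+1}\ge\lambda_j-\varepsilon$, with weight $1-\alpha$. This gives
$$\Psi_{j+1}(z)\ge\lambda_j+\kappa\varepsilon/2+\alpha\langle b_j,z-z_j\rangle\quad\forall z\in G.$$
Therefore
$$E_{j+1}(x)\ge\lambda_j+\frac{\kappa\varepsilon}2+\alpha\langle b_j,x-z_j\rangle-\frac{\alpha^2\|b_j\|^2}{2s}.$$
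Since $E_j(x)\le\lambda_j+s\|x-z_j\|^2/2$, we obtain
$$E_{j+1}(x)-E_j(x)\ge\frac{\kappa\varepsilon}2-\frac s2\Big\|x-z_j-\frac{\alpha b_j}s\Big\|^2 .$$

As $\alpha$ varies, the point $z_j+\alpha b_j/s$ runs through a segment of length at least $\kappa/8$ in $2G$. Thus $E_{j+1}-E_j\ge\kappa\varepsilon/4$ on the cylinder that has this segment as its axis and has radius $\varrho=\sqrt{\kappa\varepsilon/(4s)}<1$. The cylinder lies in $3G$. The unit ball of $R^{n-1}$ has volume at least $\frac12\operatorname{vol}G$, so the cylinder has volume at least $\frac{\kappa}{16}\varrho^{n-1}\operatorname{vol}G$.

Integrating over $3G$ and summing over $j$, we see that the class has at most
$$\frac{9\cdot3^n}{(\kappa\varepsilon/4)(\kappa/16)\varrho^{n-1}}=\frac{1728}{\kappa^2\varepsilon}\Big(\frac{36s}{\kappa\varepsilon}\Big)^{(n-1)/2}$$
members. Since $n\ge2$, summation over $s$ gives a geometric series with ratio at most $2^{-1/2}$. The lemma is proved.

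**Theorem 1.** *Let $0<\varepsilon\le3$. If a method always chooses $y_i$ with $\psi_i(y_i)\le\gamma_i+\varepsilon/2$, then on any admissible sequence it has at most $(C/\varepsilon)^p$ steps with $r_i>\varepsilon$. In particular, $N_{\rm A}(\varepsilon)\le(C/\varepsilon)^p$.*

**Proof.** If $r_i>\varepsilon$, then $\psi_{i+1}(x)\ge\ell_i(x)\ge\gamma_i+\varepsilon+\langle g_i,x-y_i\rangle$. Let $i_1<\dots<i_q$ be such steps. Apply Lemma 1 with $\varepsilon/2$ in place of $\varepsilon$, with $\kappa=\sigma=1$, and with
$$\Psi_j=\psi_{i_j},\quad \Psi_{q+1}=\psi_{i_q+1},\quad z_j=y_{i_j},\quad \lambda_j=\gamma_{i_j}+\varepsilon/2,\quad b_j=g_{i_j}.$$
The theorem is proved.

**Remark.** Lemma 1 also gives a rate for the method of [4], with no Lipschitz bound on the penalties. That method minimizes $f$ on $D\subset G$ using $F_i=f+P_i$. Assume that the optimal value is at most 1 and that the initial approximating set is $\{(x,\gamma):\gamma\ge0\}$.

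Let $\psi_i$ now denote the lower boundary of the current approximating set, and let $u_i=(y_i,\gamma_i)$ be its lowest point over $G$. The method joins $u_i$ to a fixed point $v$, which is the centre of a ball of some radius $d$ contained in $\operatorname{epi}(f,D)$. It cuts at the point $v_i$ where this segment meets the graph of $F_i$. Let $(a,-b)$, with $0\le b\le1$, be the unit normal of the cut.

The distance from $v$ to the cutting plane is at least $d$. Hence $u_i$ violates the cut by
$$\omega\ge\frac{d\,\|v_i-u_i\|}{\|v\|+2}.$$
If no update occurs at this step, then for $x\in G$
$$\psi_{i+1}(x)-\gamma_i\ge b\,(\psi_{i+1}(x)-\gamma_i)\ge\omega+\langle a,x-y_i\rangle .$$
By Lemma 1, for $\varepsilon\le1$ at most $\big(C(\|v\|+2)/(d\varepsilon)\big)^p$ steps between two updates have $\|v_i-u_i\|\ge\varepsilon$. For admissible sequences $r_i\le\sqrt2\,\|v_i-u_i\|$. The version without updates therefore has the same order in $\varepsilon$ as Method A.

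For Method B we use two known facts. Let a probability measure on a convex body have density proportional to $e^{-U}$, with $U$ convex, and let $y$ be its mean.

- Every closed half-space containing $y$ has measure at least $1/e$ [17].
- If $U(x)-n\|x\|^2$ is convex and $\|g\|\le1$, then the set $\{x:\langle g,x-y\rangle\le-t\}$ has measure at most $e^{-nt^2}$ for $t>0$ [18, Chapter 2].

**Theorem 2.** *For Method B and all $\varepsilon\in[\eta,3]$,*
$$N_{\rm B}(\varepsilon)\le\min\big\{C\eta^{-1}\min\{n,\varepsilon^{-2}\},\ (C/\varepsilon)^p\big\}.$$

**Proof.** Put $U=\beta\psi_i+n\|x\|^2$ and $Z_i=\int_Ge^{-U}$. In this proof, $\mathsf E$ and $\mathsf P$ refer to the density $e^{-U}/Z_i$. Let $x^0$ minimize $U$ on $G$, and put $U^0=U(x^0)$, so that $U^0\le\beta\gamma_i+n$.

By convexity, $U((x+x^0)/2)-U^0\le(U(x)-U^0)/2$. A change of variables then gives $\mathsf E\,e^{(U-U^0)/2}\le2^n$. Consequently,
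$$\mathsf E\,e^{\beta(\psi_i-\gamma_i)/2}\le(2\sqrt e)^n\le e^{1.2n}. \tag{2}$$
Jensen's inequality yields $\psi_i(y_i)\le\gamma_i+2.4n/\beta\le\gamma_i+\eta/2$. The second bound now follows from Theorem 1.

Suppose that $r_i>\varepsilon$, so that $\ell_i(y_i)>\gamma_i+\varepsilon$. Using $\max\{t,0\}\ge t/2$, inequality (2) and $\beta\varepsilon\ge20n$, we get
$$\frac{Z_{i+1}}{Z_i}=\mathsf E\,e^{-\beta\max\{\ell_i-\psi_i,0\}}\le\mathsf P\Big(\ell_i<\gamma_i+\frac\varepsilon2\Big)+e^{-\beta\varepsilon/4+1.2n}\le\min\{1-e^{-1},e^{-n\varepsilon^2/4}\}+e^{-3.8n}.$$
The right side is always at most $0.64$, and it is at most $e^{-n\varepsilon^2/8}$ when $n\varepsilon^2\ge8$. So each such step decreases $\ln Z_i$ by at least $c\max\{1,n\varepsilon^2\}$.

No step increases $Z_i$, and $e^{-3\beta-n}\operatorname{vol}G\le Z_i\le\operatorname{vol}G$. The number of steps with $r_i>\varepsilon$ is therefore at most $C\beta/\max\{1,n\varepsilon^2\}$. The theorem is proved.

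We turn to Method C. Whenever $t_i\ge0$, the usual subgradient estimate gives
$$\|y_{i+1}-z\|^2\le\|y_i-z\|^2-2t_i\big(F_i(y_i)-F_i(z)\big)+t_i^2\quad\forall z\in G. \tag{3}$$

**Lemma 2.** *On an admissible sequence, Method C satisfies $0\le\Gamma_i\le m_i$, and hence $0\le r_i\le h_i\le3$, for all $i$. In each cycle, $\theta\sum h_i^2\le13$.*

**Proof.** Suppose that the first assertion holds at the start of a cycle. It then holds throughout the cycle. If the cycle ends at step $b$, sum (3) over the cycle, taking for $z$ a minimizer of $F_b$ on $G$. Since $F_i(z)\le m_b$, we obtain
$$2S_2-2(m_b-\Gamma)S_1\le4+\theta S_2 .$$
As $S_2\ge8$ and $\theta\le1/2$, it follows that $m_b\ge\Gamma+S_2/(2S_1)$. The first assertion follows by induction. The second holds because one step adds at most $9\theta$ to $S_2$. The lemma is proved.

Method C has no record of earlier cuts and is not a descent method. We therefore apply Lemma 1 to the unknown functions $F_i$ themselves, at a specially chosen level of accuracy.

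**Theorem 3.** *If $n\ge6$, then $N_{\rm C}(\varepsilon)\le C_n\varepsilon^{-p}$ for all $\varepsilon>0$.*

**Proof.** Fix an admissible sequence and a number of steps $T$. Put $H(\varepsilon)=\#\{i\le T:h_i\ge\varepsilon\}$. By Lemma 2, it suffices to bound $\sup_{\varepsilon>0}\varepsilon^pH(\varepsilon)$ by a constant $C_n$.

If this supremum is positive, it is attained at one of the values $h_i\le3$. Fix such a maximizer $\varepsilon$. Then
$$H(\varepsilon/2)\le2^pH(\varepsilon). \tag{4}$$
Call step $i$ *high* if $h_i\ge\varepsilon/2$, and put $\kappa=2\theta=2^{-p-3}$. By Lemma 2, a cycle has at most $Q=52/(\theta\varepsilon^2)$ high steps.

1) Call a cycle *exceptional* if it contains step $T$, or all its steps are high, or $m_i-\Gamma_i>\theta\varepsilon$ at one of its steps.

A completed cycle increases $\Gamma$ by half of a weighted mean of its values $h_i$. If all its steps are high, the increase is at least $\varepsilon/4$. Suppose that $m_i-\Gamma_i>\theta\varepsilon$ at one of its steps. Then either $m_i$ grows by more than $\theta\varepsilon/2$ within the cycle, or all its $h_i$ exceed $\theta\varepsilon/2$ and $\Gamma$ grows by more than $\theta\varepsilon/4$. Both $m_i$ and $\Gamma_i$ are nondecreasing and lie in $[0,1]$. Thus there are at most $C_n/\varepsilon$ exceptional cycles.

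A *run* is a maximal block of consecutive high steps outside the exceptional cycles. A run cannot contain a whole cycle, so its length is at most $2Q$. Call a run *regular* if it is immediately preceded by a step that is not high. Any other run starts at step 1 or just after an exceptional cycle. Hence at most $C_n\varepsilon^{-3}$ high steps lie outside regular runs.

Call a regular run *rich* if $h_i\ge\varepsilon$ for at least a fraction $2^{-p-1}$ of its steps. By (4), the remaining regular runs contain at most $H(\varepsilon)/2$ steps with $h_i\ge\varepsilon$. Therefore
$$H(\varepsilon)\le C_n\varepsilon^{-3}+2\sum_{\text{rich runs }I}|I| . \tag{5}$$

2) Consider a rich run $I=\{a+1,\dots,b\}$. Put
$$z=y_{a+1},\qquad\lambda=m_a+(1+\theta)\varepsilon/2,\qquad\tau=\sum_{i\in I}t_i\ge\theta\varepsilon|I|/2 .$$
Since $h_a<\varepsilon/2$ and $\|y_{a+1}-y_a\|\le\theta h_a$, we have
$$F_a(z)\le\lambda\le m_a+\varepsilon. \tag{6}$$
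The weighted mean $\bar h=\tau^{-1}\sum_It_ih_i=\sum_Ih_i^2/\sum_Ih_i$ is at least the arithmetic mean of the $h_i$, $i\in I$. Richness therefore gives $\bar h\ge\varepsilon/2+2\kappa\varepsilon$.

The run avoids the exceptional cycles, so $F_i(y_i)\ge m_a-\theta\varepsilon+h_i$ for $i\in I$. Summing (3) over $I$ and using $F_i\le F_b$, we find that for every $x\in G$
$$F_b(x)+\frac{\|x-z\|^2}{2\tau}\ge m_a-\theta\varepsilon+\Big(1-\frac\theta2\Big)\bar h\ge\lambda+\kappa\varepsilon. \tag{7}$$

Let $z^+$ minimize the left side of (7) on $G$, and put $g=(z-z^+)/\tau$. The optimality condition reads $F_b(x)\ge F_b(z^+)+\langle g,x-z^+\rangle$ for $x\in G$. Taking $x=z$ and using the Lipschitz bound shows that $\|g\|\le1$. Combining the same condition with (7) at $x=z^+$ gives
$$F_b(x)\ge\lambda+\kappa\varepsilon+\frac\tau2\|g\|^2+\langle g,x-z\rangle\quad\forall x\in G.$$

If $\tau\|g\|^2\le4\varepsilon$, put $g'=g$. Otherwise put $\alpha=4\varepsilon/(\tau\|g\|^2)$ and $g'=\alpha g$. In the latter case combine the last inequality, with weight $\alpha$, and $F_b\ge m_a\ge\lambda-\varepsilon$, with weight $1-\alpha$. In both cases
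$$F_b(x)\ge\lambda+\kappa\varepsilon+\langle g',x-z\rangle\quad\forall x\in G,\qquad\|g'\|\le\min\Big\{1,\sqrt{\frac8{\theta|I|}}\Big\}. \tag{8}$$

3) Fix an integer $l\ge0$ with $2^l\le2Q$, and consider the rich runs with $2^l\le|I|<2^{l+1}$. Their intervals $[a,b]$ are disjoint. By (6) and (8), Lemma 1 applies to the corresponding functions $F_a$, followed by $F_T$, with $\sigma=\min\{1,(8\cdot2^{-l}/\theta)^{1/2}\}$.

The inequality $2^l\le2Q$ implies $2^{-l/2}/\varepsilon\ge c_n$. So the number of these runs is at most $C_n\varepsilon^{-1}(2^{-l/2}/\varepsilon)^{(n-1)/2}$. Substitution into (5) gives
$$H(\varepsilon)\le C_n\varepsilon^{-3}+C_n\varepsilon^{-p}\sum_{l\ge0}2^{l(5-n)/4}.$$
For $n\ge6$ the series converges and $p>3$. Hence $\varepsilon^pH(\varepsilon)\le C_n$, and the theorem is proved.

## 5. Optimality of the methods

The lower bounds rest on one construction. A very small tilt of the function forces a consistent method to approach a prescribed point of a sphere. At that moment the function is raised sharply near this point, while its minimum hardly changes.

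**Lemma 3.** *Let $0<\eta\le\varepsilon\le\varepsilon_0$, $\Delta=128\varepsilon$ and $\rho=\sqrt{32\Delta}$. Let $k$ be an integer with $0\le k<n$ and $\Delta\sqrt k\le1/8$. Suppose that unit vectors $a_1,\dots,a_M\in R^{n-k}$ and a number $B\ge1$ satisfy*
$$\rho^2\le\|a_j-a_l\|^2\le B\rho^2|j-l|\qquad(j\ne l). \tag{9}$$
*Put*
$$K=\frac{k+1}{12\Delta}\min\Big\{M,\frac{2\varepsilon}{B\eta}\Big\}.$$
*Then every $\eta$-consistent method has $N_{\mathcal M}(\varepsilon)\ge0.4K$. Moreover, for any method there is an admissible sequence such that*
$$\mathsf E\sum_{i\le T}r_i\ge\min\{0.1\eta T,\ 0.4\varepsilon K\}\quad\text{for all }T.$$

**Proof.** Write $x=(u,w)\in R^{n-k}\times R^k$, and let $f(x)=x_1-1/4$, where $x_1$ is the first coordinate. Put
$$s=\frac{32\eta}\Delta\le\frac14,\qquad\delta=64B\eta,\qquad M'=\min\Big\{M,\,1+\Big\lfloor\frac\Delta\delta\Big\rfloor\Big\},\qquad J=\Big\lfloor\frac1{6\Delta}\Big\rfloor .$$

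1) The construction consists of stages $(\nu,j)$, where $0\le\nu<J$ and $1\le j\le M'$, taken in lexicographic order. Stage $(\nu,j)$ has direction $a=a_j$ and level $t=3\Delta\nu+\delta(j-1)\le1/2$. It introduces the following pieces, in this order:
$$V(x)=t+\max\{\|u\|-1/8,\ s(1/8-\langle a,u\rangle)\},$$
$$W_l(x)=t+\langle a,u\rangle-1/8+\Delta+\xi_lw_l\qquad(l=1,\dots,k),$$
$$W_{k+1}(x)=t+\langle a,u\rangle-1/8+\Delta .$$
The signs $\xi_l=\pm1$ are chosen below, separately for each stage. The total number of pieces $W_l$ is $(k+1)JM'\ge K$.

Let $\Phi$ be the maximum of the pieces introduced so far, and call $F=\max\{f,\Phi/8\}$ the current function. It is convex and 1-Lipschitz. Note that $V\ge t$ everywhere and $0\le\Phi\le2$ on $G$.

2) We determine the minimum of $F$. Consider a point $(a/8,w)$ with all $|w_l|\le\Delta$. Its norm is at most $1/4$, so $f\le0$ there. At this point, the pieces of an earlier stage $(\nu',j')$, with level $t'$ and direction $a'$, satisfy
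$$V'=t'+\frac s{16}\|a-a'\|^2\le t'+\delta|j-j'|,\qquad W'_l\le t'-\frac1{16}\|a-a'\|^2+2\Delta .$$
If $\nu'=\nu$, both bounds are at most $t$, by the definition of the levels and by (9). If $\nu'<\nu$, the same holds because $t-t'\ge2\Delta$ and $\delta|j-j'|\le\Delta$.

Take $w_l=-\Delta\xi_l$ for the signs already chosen in the present stage, and $w_l=0$ otherwise. Then $V$ and all the pieces $W_l$, $l\le k$, introduced so far in this stage equal $t$ at $(a/8,w)$. Thus
$$\min_GF=t/8\quad\text{from the introduction of }V\text{ until that of }W_{k+1}. \tag{10}$$

After $W_{k+1}$ is introduced, move to the point $((1/8-\Delta)a,w)$. There $W_{k+1}=t$ and $f\le0$. Each piece of type $V$ increases by at most $s\Delta$. A piece of type $W$ with direction $a'$ does not increase if $\langle a',a\rangle\ge0$, and is at most $t-1/8+2\Delta\le t$ otherwise. Hence at the end of the stage
$$\min_GF\le(t+\Delta/4)/8. \tag{11}$$

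3) We now define the sequence $F_i$. The piece $V$ of a stage is introduced as soon as the stage begins. Suppose that $F_1,\dots,F_{i-1}$ have been defined, so that the distribution of $y_i=(u,w)$ is determined. Let $F$ be the current function, and let $\Omega$ be the event $F(y_i)-\min_GF\le\eta$.

If $\mathsf P(\Omega)<0.9$, put $F_i=F$. We call this a waiting step. At such a step $\mathsf P(r_i>\eta)>0.1$.

If $\mathsf P(\Omega)\ge0.9$, introduce the next piece $W_l$ and put $F_i=\max\{F,W_l/8\}$. When $l\le k$, choose the sign so that $\mathsf P(\xi_lw_l\ge0)\ge1/2$. By (10), on $\Omega$ we have $s(1/8-\langle a,u\rangle)\le8\eta$, that is, $\langle a,u\rangle\ge1/8-\Delta/4$. So with probability at least $0.4$ we have $W_l(y_i)\ge t+3\Delta/4$. By (10) and (11), in that case
$$r_i\ge\Delta/16>\varepsilon .$$

After the last stage the sequence is kept constant. It is admissible, and it depends on the method but not on the outcomes of its random choices.

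An $\eta$-consistent method cannot have waiting steps only from some moment on, since the sequence would then be eventually constant with $\mathsf P(r_i>\eta)>0.1$ for all large $i$. Hence all the pieces $W_l$ are introduced, and the first assertion follows.

For an arbitrary method, either all these pieces are introduced by step $T$, or $\mathsf Er_i\ge0.1\eta$ for every $i\le T$. This gives the second assertion. The lemma is proved.

The sequence just constructed has the penalty form $F_i=f+P_i$. Indeed, $f$ is affine, and the functions $P_i=\max\{0,\Phi/8-f\}$ are convex, nonnegative and nondecreasing in $i$. They vanish on the convex body $D=\{x\in G:x_1\ge1/2\}$.

**Lemma 4.** *Let $0<\rho\le1/4$. Unit vectors satisfying (9) exist with each of the following sets of parameters:*

*(a) $k=0$, $M\ge\rho^{-(n-1)}$ and $B=4\rho^{-2}$;*

*(b) $k=0$, $M\ge c_n\rho^{-(n-1)}$ and $B=C_n$, provided that $n\ge3$;*

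*(c) any $k<n$, $M\ge2^{n-k-1}$ and $B=64$.*

**Proof.** For (a), take a maximal $\rho$-separated subset of the unit sphere. Balls of radius $\rho$ around the projections of its points onto $R^{n-1}$ cover the unit ball of $R^{n-1}$. Comparing volumes gives $M\ge\rho^{-(n-1)}$.

In the other two cases we choose points $z$ with $\|z\|\le1/2$ and lift them to $(z,\sqrt{1-\|z\|^2})$. The lifting multiplies distances by factors between 1 and 2.

For (b), take the grid $\rho\{0,\dots,2^b-1\}^{n-1}$, with the largest integer $b\ge0$ for which it lies in the ball $\|z\|\le1/2$. It has at least $c_n\rho^{-(n-1)}$ points. List them in Hilbert order [19], in which consecutive points are adjacent and the points of each dyadic subcube are listed consecutively. If $|j-l|\le2^{d(n-1)}$, then $z_j$ and $z_l$ lie in equal or adjacent subcubes with $2^d$ points on a side. Hence $\|z_j-z_l\|\le C_n\rho|j-l|^{1/(n-1)}$, which gives (9) because $n-1\ge2$.

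For (c), take a maximal $\rho$-separated subset of the ball of radius $2\rho$ in $R^{n-k-1}$. It has at least $2^{n-k-1}$ points, and the lifted distances are at most $8\rho$. The lemma is proved.

In Lemma 3 we have $\rho=64\sqrt\varepsilon\le1/4$, so Lemma 4 is applicable. We can now state the main result.

**Theorem 4.** *Let $n\ge2$ and $0<\varepsilon\le\varepsilon_0$. Every consistent method $\mathcal M$, even a randomized one with complete knowledge of the previous functions, satisfies*
$$N_{\mathcal M}(\varepsilon)\ge(2^{12}\varepsilon)^{-(n+1)/2}.$$
*Kelley's method is consistent and satisfies $N_{\rm A}(\varepsilon)\le(C/\varepsilon)^{(n+1)/2}$. Thus, for each fixed $n\ge2$, it has the optimal order in $\varepsilon$ among consistent methods. For each fixed $n\ge6$, the same is true of Method C.*

**Proof.** Apply Lemma 3 with the vectors of Lemma 4(a), choosing $\eta\le\varepsilon$ so small that $2\varepsilon/(B\eta)\ge M$. Then
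$$N_{\mathcal M}(\varepsilon)\ge\frac{M}{30\Delta}\ge\rho^{-(n+1)}=(2^{12}\varepsilon)^{-p}.$$
The remaining assertions follow from Theorems 1 and 3. The theorem is proved.

Next we allow a method to stop improving at a positive level $\eta$.

**Theorem 5.** *Let $n\ge2$ and $0<\eta\le\varepsilon\le\varepsilon_0$.*

*(a) If $n\ge3$, then*
$$c_n\min\{\eta^{-1},\varepsilon^{-p}\}\le N(\varepsilon,\eta)\le C_n\min\{\eta^{-1},\varepsilon^{-p}\}.$$

*(b) If $n\ge2\log_2(\varepsilon/\eta)$, then*
$$c\,\eta^{-1}\min\{n,\varepsilon^{-2}\}\le N(\varepsilon,\eta)\le C\eta^{-1}\min\{n,\varepsilon^{-2}\}.$$

*In particular, the least possible value of $N_{\mathcal M}(\varepsilon)$ over all methods is of order $\min\{n/\varepsilon,\varepsilon^{-3}\}$, with absolute constants.*

**Proof.** By Theorem 2, Method B is $\eta$-consistent and gives both upper bounds. The lower bound in (a) follows from Lemmas 3 and 4(b).

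For (b), apply Lemmas 3 and 4(c) with $k=\min\{\lfloor n/2\rfloor,\lfloor(8\Delta)^{-2}\rfloor\}$. Then $k+1\ge c\min\{n,\varepsilon^{-2}\}$ and $M\ge2^{n/2-1}\ge\varepsilon/(2\eta)$. Consequently $K\ge c(k+1)/\eta$.

The last assertion is case (b) with $\eta=\varepsilon$, because a method that is not $\varepsilon$-consistent has $N_{\mathcal M}(\varepsilon)=\infty$. The theorem is proved.

Finally, let $R(T)=\inf\sup\mathsf E\sum_{i\le T}r_i$. The infimum is over all methods, which may depend on $T$, and the supremum is over admissible sequences and choices of subgradients.

**Theorem 6.** *(a) For each fixed $n\ge3$, the quantity $R(T)$ is of order $T^{(n-1)/(2n)}$, with constants depending on $n$.*

*(b) For $n\ge\max\{2,\log_2T\}$, it is of order $\min\{n^{1/4}T^{1/2},\,T^{2/3}\}$, with absolute constants.*

**Proof.** For Method B we have
$$\sum_{i\le T}r_i\le\eta T+\int_\eta^3N_{\rm B}(\varepsilon)\,d\varepsilon. \tag{12}$$

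(a) By Theorem 2, the integral is at most $C_n\eta^{-1+1/p}$. Taking $\eta=T^{-p/n}$ gives the upper bound. For the lower bound, apply Lemmas 3 and 4(b) with $\varepsilon=\varepsilon_0T^{-1/n}$ and $\eta=\varepsilon^p$. Both $\eta T$ and $\varepsilon K$ are then at least $c_nT^{(n-1)/(2n)}$.

(b) Put $k=\min\{\lfloor n/2\rfloor,\lfloor T^{2/3}\rfloor\}$. We must show that $R(T)$ is of order $k^{1/4}T^{1/2}$. By Theorem 2, the integral in (12) is at most $C\eta^{-1}\min\{\sqrt n,\eta^{-1}\}$. Taking $\eta=k^{1/4}T^{-1/2}$ gives the upper bound.

For the lower bound, apply Lemmas 3 and 4(c) with this $k$ and
$$\varepsilon=\varepsilon_0k^{-1/2},\qquad\eta=\varepsilon_0k^{1/4}T^{-1/2}\le\varepsilon .$$
Here $M\ge2^{n/2-1}\ge\sqrt T/2\ge\varepsilon/(2\eta)$, so $K\ge ck/\eta$. Both $\eta T$ and $\varepsilon K$ are at least $ck^{1/4}T^{1/2}$. The theorem is proved.

The lower bounds concern methods that must follow an arbitrary admissible sequence, and they count all trial points. They do not restrict a user who can freeze the penalty, or who assesses only a selected subsequence of the iterates. Three questions are left open: whether the optimal order can be attained with boundedly many stored planes for $2\le n\le5$, whether the constant in Theorem 3 can be reduced to $C^n$, and what the order of $N(\varepsilon,\eta)$ is for $n=2$ and general $\eta$.
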